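# Diffusion Posterior Sampling for Nonlinear Inverse Problems — Which Measurements Can Be Filtered?

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering posterior sampling expands a measurement into a sequence of observations of the reverse diffusion and then runs a Bayesian filter. The sequence must be simulated from the measurement alone, which has been thought to require linearity. We determine when it is possible. A noiseless measurement has an exact filtering representation if and only if its level sets are the joint level sets of countably many entire functions with Gaussian growth in the imaginary directions. The proof is constructive and rests on a positivity estimate for the backward heat equation. It covers every polynomial measurement that reveals the energy of the signal, as well as phase retrieval with an arbitrary matrix, and in these cases the observations release information at the best possible rate. In the opposite direction, a scalar polynomial measurement can release no information at all unless it is equivalent to a linear form or a squared norm. Under additive Gaussian noise, a scalar measurement can be filtered if and only if it is affine. We also characterize the filterable measurements with finitely many labels.

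## 1 Introduction

A pretrained diffusion model (Ho et al., 2020; Song et al., 2021) can serve as the prior in an inverse problem without further training. Three approaches are relevant here. Guidance methods approximate the posterior score (Chung et al., 2023). Twisted particle methods use approximate intermediate likelihoods and correct them with importance weights (Wu et al., 2023; Cardoso et al., 2024). Filtering methods simulate an observation sequence from the measurement and condition the reverse diffusion on it (Trippe et al., 2023; Dou & Song, 2024). The last approach is attractive because every intermediate target is a true posterior, given part of the information in the measurement.

Its scope has been narrow. In Filtering Posterior Sampling (FPS), Dou & Song (2024) drive the signal and the measurement with shared noise, and their Remark 4.1 asserts that the measurement sequence can be generated only for linear problems. Later work on observation paths needs a joint diffusion model for signal and measurement (Corenflos et al., 2025), uses the path as an approximate twist (Zhao, 2025), or linearizes the forward map (Hamidi et al., 2025). Discrete measurements are listed as an open question for filtering methods by Zhao et al. (2025).

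Shared noise is only one way to produce observations. We allow every observation mechanism that does not use the prior, and ask: *for which measurements does an exact filtering representation exist?*

For noiseless measurements we give a necessary and sufficient condition, with no regularity assumed (Theorem 4.1). Necessity comes from the smoothing of the heat flow. For sufficiency, we first choose the likelihoods that the observations should have as functions of the clean signal. We then run the heat equation backward to obtain observation kernels for the noisy signal. The backward flow usually destroys positivity, but we prove that a product of $n$ factors stays positive for a time of order $1/n$.

We then classify several measurement models (Section 5). The restriction to linear problems turns out to be a theorem for one measurement with additive Gaussian noise. It fails for noiseless measurements, for photon counts, and already for two measurements with Gaussian noise. The paper is theoretical and reports no experiments.

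## 2 Background

**Inverse Problems.** A measurement is a Borel probability kernel $K(x,dy)$ from $\mathbb R^D$ to a standard Borel space. We write $K\varphi(x)=\int\varphi(y)K(x,dy)$. It is *noiseless* if $y=h(x)$ for a Borel map $h$. The level sets of $h$ are its *fibres*. Throughout, $Z$ denotes a standard Gaussian vector of the appropriate dimension.

**Diffusion Models.** A forward process with marginals $\mathcal N(c_kx_0,d_k^2I)$ becomes, after division by $c_k$, a Brownian motion
$$x_t=x_0+B_t$$
read at the times $t=d_k^2/c_k^2$. We use this form. Generation runs from large $t$ down to $0$. The heat semigroup is $P_tf(x)=\mathbb Ef(x+\sqrt tZ)$.

**Entire Functions of Gaussian Growth.** Let $\mathcal E$ be the set of functions $F:\mathbb R^D\to\mathbb R$ that extend to entire functions on $\mathbb C^D$ satisfying
$$|F(x+iu)|\le Ce^{a\|u\|^2}\qquad(x,u\in\mathbb R^D)\tag{1}$$
for some $C,a$. This set is an algebra and is preserved by composition with real affine maps. Its members are bounded and, by Cauchy's estimates, Lipschitz on $\mathbb R^D$. If $f$ is bounded, the Gaussian kernel gives $|P_tf(x+iu)|\le\|f\|_\infty e^{\|u\|^2/2t}$. Hence $P_tf\in\mathcal E$ for all $t>0$.

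## 3 Posterior Sampling as Filtering for General Measurements

An *observation model* consists of times $t_1>t_2>\cdots\downarrow0$ and Borel kernels that, given the diffusion path, generate observations in standard Borel spaces:
$$o_n\sim g_n\big(\,\cdot\mid (x_s)_{s\ge t_n},\,o_{1:n-1}\big).$$
Thus $o_n$ may use anything that the reverse diffusion has produced so far. The kernels do not depend on the prior. Let $\mathbb P_x$ be the law of $o=(o_n)_{n\ge1}$ given $x_0=x$.

**Definition 3.1.** *A filtering representation of $K$ is an observation model together with a kernel $Q(y,do)$ such that:*

**(S)** *The observations can be simulated from the measurement: $\mathbb P_x=\int K(x,dy)\,Q(y,\cdot)$ for every $x$.*

**(R)** *They recover the measurement: there is a Borel map $\delta$ such that, for every $x$, $\delta(o)=y$ almost surely when $y\sim K(x,\cdot)$ and $o\sim Q(y,\cdot)$.*

*We call $K$ **filterable** if it has such a representation. We call it **opaque** if (S) alone forces $\mathbb P_x$ to be independent of $x$.*

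Condition (S) says that the filter is fed data from its own model, whatever the prior. Condition (R) rules out postponing the measurement to one last update at $t=0$.

For $y=Ax+\sigma Z$, the sequence of Dou and Song is $o_n=Ax_{t_n}+\sigma Z=y+AB_{t_n}$, with $\delta(o)=\lim o_n$. The same $Z$ appears at every level, so the exact kernel for $n\ge2$ is $o_n=o_{n-1}+A(x_{t_n}-x_{t_{n-1}})$. This is why we let $g_n$ have memory.

**Proposition 3.1.** *Fix a filtering representation and any prior $\pi$. Let $\pi_n(\cdot\mid o_{1:n})$ be the conditional law of $x_0$ in the observation model. If $x_0\sim\pi$, $y\sim K(x_0,\cdot)$ and $o\sim Q(y,\cdot)$, then for every bounded Borel $f$,*
$$\pi_n(f\mid o_{1:n})\to\mathbb E[f(x_0)\mid y]\quad\text{almost surely.}$$

*Proof.* By (S), the pair $(x_0,o)$ has the same law as in the observation model. The left side therefore converges to $\mathbb E[f(x_0)\mid o]$. By (R), this equals $\mathbb E[f(x_0)\mid o,y]$, and $o$ is independent of $x_0$ given $y$. □

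## 4 Filtering Posterior Sampling with Random Signs

### 4.1 The Criterion

**Theorem 4.1.** *A noiseless measurement $h$ is filterable if and only if there is a countable family $F_j\in\mathcal E$ such that*
$$h(x)=h(x')\iff F_j(x)=F_j(x')\ \text{ for all }j.\tag{2}$$
*In that case:*

1. *The observations can be signs, with $g_n$ depending only on $x_{t_n}$ and the earlier signs, and $\frac16\le g_n\le\frac56$.*
2. *If the family is finite, one can also take $t_n=c/n$ and estimate each $F_j(x_0)$ from $o_{1:n}$ with mean squared error $O(t_n)$, uniformly in $x_0$. For nonconstant $F_j$, no observation model achieves worst-case error $o(t_n)$.*

*Proof.* See Appendix B.3. □

The theorem goes beyond measuring the noisy signal. For example, $h(x)=\cos x_1+\cos x_2$ belongs to $\mathcal E$ and is therefore filterable. It vanishes at both $(\pi/2,\pi/2)$ and $(0,\pi)$. As $t\to0$, the variance of $h(x+B_t)$ is of order $t$ at the first point and $t^2$ at the second. So the obvious choice $o_n=h(x_{t_n})$ violates (S).

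### 4.2 Positivity of the Backward Heat Flow

If $F$ satisfies (1) and $2at<1$, define
$$P_{-t}F(x)=\mathbb E\,F(x+i\sqrt tZ).$$
This classical formula inverts $P_t$ (Lemma B.1). To control its sign, let $\mathcal E_+$ consist of the $F\in\mathcal E$ with $\inf_{\mathbb R^D}F>0$, and put
$$\Phi_{F,w}(u)=\frac{F(w+iu)}{F(w)}\,e^{-iu\cdot\nabla\log F(w)}.$$
Let $\kappa(F)$ be the least $\kappa\ge0$ such that
$$|\Phi_{F,w}(u)-1|\le e^{\kappa\|u\|^2}-1\qquad\text{for all }w,u\in\mathbb R^D.\tag{3}$$

**Proposition 4.1.** *For $F,G\in\mathcal E_+$, we have $\kappa(F)<\infty$ and $\kappa(FG)\le\kappa(F)+\kappa(G)$. If $t>0$ and $8Dt\,\kappa(F)\le1$, then $P_{-t}F$ is defined and*
$$\frac45\le\frac{P_{-t}F(x)}{\min_wF(w)\,e^{\|w-x\|^2/2t}}\le\frac65\qquad\text{for every }x.\tag{4}$$

*Proof.* See Appendix B.1. □

The ratio of the infimum to the supremum of a product of $n$ factors can be exponentially small. Subadditivity of $\kappa$ nevertheless gives positivity for a time of order $1/n$.

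### 4.3 The Observation Sequence

The construction also applies to noisy measurements.

**Assumption 4.1.** *There are countably many Borel functions $\varphi_j$ of $y$, with $|\varphi_j|\le\frac12$, such that:*

*(1) for some Borel map $\psi$ and every $x$, we have $y=\psi((\varphi_j(y))_j)$ for $K(x,\cdot)$-almost every $y$;*

*(2) $K\varphi\in\mathcal E$ whenever $\varphi$ is a finite product of the $\varphi_j$, with repetitions allowed.*

**Step 1: Simulating the Signs.** Choose indices $j_1,j_2,\dots$ in which every $j$ occurs infinitely often. Given $y$, draw independent signs with
$$Q(y,\,o_n=\pm1)=\tfrac12\big(1\pm\varphi_{j_n}(y)\big).\tag{5}$$
The likelihood of a string $b\in\{\pm1\}^n$ is
$$L_b=K\Big[\prod_{k\le n}\tfrac12(1+b_k\varphi_{j_k})\Big],\qquad L_\emptyset=1.$$
It belongs to $\mathcal E$ and is at least $4^{-n}$, so $L_b\in\mathcal E_+$.

**Step 2: Reading the Signs from the Diffusion.** Choose strictly decreasing times $t_n\downarrow0$ such that $8Dt_n\kappa(L_b)\le1$ for all strings of length at most $n$. Set
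$$g_n(b_n\mid x_{t_n},b_{1:n-1})=\frac{P_{-t_n}L_{b_{1:n}}(x_{t_n})}{P_{-t_n}L_{b_{1:n-1}}(x_{t_n})}.\tag{6}$$

**Proposition 4.2.** *Under Assumption 4.1, Eqs. (5) and (6) define a filtering representation of $K$, and $\frac16\le g_n\le\frac56$.*

*Proof.* See Appendix B.2. □

**Remark 4.1.** The weights involve no score evaluations, and for noiseless measurements $L_b$ is an explicit product. Appendix B.1 expresses each term of (6) through a strongly convex minimization with condition number at most $5/3$ and a Gaussian average with bounded relative variance.

### 4.4 Sampling with Sequential Monte Carlo

**Algorithm 1.** FPS with random signs.

1. Given $y$, draw $o_{1:N}$ from (5).
2. Draw $M$ independent particles from the unconditional law of $x_{t_1}$.
3. For $n=1,\dots,N$, resample the particles multinomially with weights (6). Move them independently by the unconditional reverse diffusion to time $t_{n+1}$, or to time $0$ if $n=N$.
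4. Return a uniformly chosen particle.

**Proposition 4.3.** *Suppose Assumption 4.1 holds and the unconditional diffusion is sampled exactly. For every prior and almost every $y$, the output law converges weakly to the posterior as $M\to\infty$ and then $N\to\infty$.*

*Proof.* See Appendix B.4. □

This includes conditioning on nonlinear constraints of prior probability zero. We claim no efficiency bound, and posterior sampling is hard in general even for linear measurements (Gupta et al., 2024).

## 5 Classification of Measurement Models

### 5.1 Filterable Measurements

**Corollary 5.1.** *Suppose that each component of $h:\mathbb R^D\to\mathbb R^m$ is a polynomial in $Ax+b$, and that $h(x)$ determines $\|Ax+b\|^2$. Then $h$ is filterable at the rate of Theorem 4.1(2). In particular, $(\|x\|^2,p(x))$ is filterable for every polynomial map $p$.*

*Proof.* For a polynomial $p$ and $\zeta=\xi+i\eta$,
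$$|p(\zeta)e^{-\zeta\cdot\zeta}|\le C(1+\|\xi\|+\|\eta\|)^{\deg p}e^{\|\eta\|^2-\|\xi\|^2}\le C'e^{2\|\eta\|^2}.\tag{7}$$
Thus $F_0=e^{-\|Ax+b\|^2}$ and $F_j=h_jF_0$ belong to $\mathcal E$. They satisfy (2). □

Filterability of a noiseless measurement depends only on its fibres. The corollary therefore covers phase retrieval with any complex matrix, Gram matrices, and any collection of pairwise distances. Through power sums, it also covers singular values and sorted entries.

**Remark 5.1.** Phase retrieval has a closed-form representation as well. Regard $A$ as a real-linear map into $\mathbb C^m=\mathbb R^{2m}$, scaled so that $\|A\|\le1$. Let $w_t$ be an independent Brownian motion with covariance $t(I-AA^\top)$. Then $Ax_t+w_t$ is a standard Brownian motion started at $Ax_0$. Its entrywise moduli are independent two-dimensional Bessel processes started at $y=|Ax_0|$, so they satisfy (S) and (R). Starting $w$ at $\sigma Z$ handles $y=|Ax+\sigma Z|$.

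The next result answers the question about discrete measurements in the training-free setting of Definition 3.1.

**Corollary 5.2.** *A measurement with countably many labels is filterable if every label probability $x\mapsto K(x,\{y\})$ belongs to $\mathcal E$. With finitely many labels, this condition is also necessary.*

*Proof.* For sufficiency, take $\varphi_j=\frac12\mathbf 1_{\{j\}}$ in Assumption 4.1. For necessity, discard labels that never occur and choose a finitely supported prior under which all the others have positive probability. By Lemma B.2, the subspace $\{\varphi:K\varphi\in\mathcal E\}$ is dense in the finite-dimensional space of functions of the label. It is therefore the whole space. □

By (7), independent Poisson counts with intensities $|(Ax)_j|^2$ are filterable. So are probit labels. Logistic labels are not, because the logistic function has poles.

### 5.2 Rigidity

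**Theorem 5.1.** *Let $h:\mathbb R^D\to\mathbb R$ be a nonconstant polynomial, measured without noise. It is filterable if $h=\rho\circ q$, where $q$ is a linear form or $q(x)=\|Ax+b\|^2$, and $\rho$ is a polynomial that is injective on $q(\mathbb R^D)$. In every other case it is opaque.*

*Proof.* See Appendix C.2. □

For example, $x_1^4+x_2^4$ is opaque. Measured together with $x_1^2+x_2^2$, it is filterable at the optimal rate.

**Theorem 5.2.** *Let $h:\mathbb R^D\to\mathbb R$ be Borel and $\sigma>0$. The measurement $y=h(x)+\sigma Z$ is filterable if and only if $h$ is affine.*

*Proof.* See Appendix C.3. □

**Proposition 5.1.** *The following measurements are opaque:*

*(a) any noiseless measurement with a fibre of positive Lebesgue measure;*

*(b) any measurement of a signal $(x,k)$ whose law depends only on a bilinear map $h(x,k)$;*

*(c) $y=h(x)+\sigma Z$, where $\sigma>0$ and $h:\mathbb R^D\to\mathbb R^m$ is a homogeneous polynomial map of degree at least two.*

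*In contrast, $y=(x,x^2)+\sigma Z$, with $x\in\mathbb R$, is filterable.*

*Proof.* See Appendix C.4. □

Table 1: Consequences for common inverse problems.

| Measurement | Status | Source |
|---|---|---|
| Phase retrieval: noiseless, Rician or Poisson | filterable | Section 5.1 |
| Distances, Gram matrix, singular values | filterable | Corollary 5.1 |
| Trigonometric polynomials; $Ax$ modulo $1$ | filterable | Theorem 4.1 |
| Probit labels | filterable | Corollary 5.2 |
| Logistic labels | not filterable | Corollary 5.2 |
| Noiseless quantization or clipping | opaque | Proposition 5.1(a) |
| Blind deconvolution, both factors diffused | opaque | Proposition 5.1(b) |
| Intensities with additive Gaussian noise | opaque | Proposition 5.1(c) |

## 6 Conclusion

The reduction of posterior sampling to filtering is governed by the growth of a measurement's invariants in the complex domain. This gives exact criteria for noiseless measurements, for finitely many labels, and for scalar measurements with Gaussian noise. It also gives a consistent sampler for every filterable noiseless problem. We have not classified vector measurements with additive Gaussian noise, and our impossibility results concern exact representations only. How closely an opaque measurement can be approximated at a given noise level remains open.

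## References

J. Bruna and J. Han. Provable posterior sampling with denoising oracles via tilted transport. *NeurIPS*, 2024.

G. Cardoso, Y. Janati El Idrissi, S. Le Corff, and E. Moulines. Monte Carlo guided denoising diffusion models for Bayesian linear inverse problems. *ICLR*, 2024.

E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

H. Chung, J. Kim, M. T. McCann, M. L. Klasky, and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.

A. Corenflos, Z. Zhao, S. Särkkä, J. Sjölund, and T. B. Schön. Conditioning diffusion models by explicit forward-backward bridging. *AISTATS*, 2025.

D. Crisan and A. Doucet. A survey of convergence results on particle filtering methods for practitioners. *IEEE Trans. Signal Process.*, 50, 2002.

Z. Dou and Y. Song. Diffusion posterior sampling for linear inverse problem solving: a filtering perspective. *ICLR*, 2024.

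E. B. Dynkin. *Markov Processes*. Springer, 1965.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

S. M. Hamidi, E.-H. Yang, and B. Liang. Coupled data and measurement space dynamics for enhanced diffusion posterior sampling. arXiv:2510.09676, 2025.

I. I. Hirschman and D. V. Widder. *The Convolution Transform*. Princeton, 1955.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

Yu. V. Linnik. *Statistical Problems with Nuisance Parameters*. AMS, 1968.

M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

G. Pólya. On an integral function of an integral function. *J. London Math. Soc.*, 1, 1926.

L. C. G. Rogers and J. W. Pitman. Markov functions. *Ann. Probab.*, 9, 1981.

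W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge, 2000.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

M. R. Tehranchi. If $B$ and $f(B)$ are Brownian motions, then $f$ is affine. arXiv:1307.3155, 2013.

B. L. Trippe, J. Yim, D. Tischer, D. Baker, T. Broderick, R. Barzilay, and T. Jaakkola. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. *ICLR*, 2023.

L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei, and J. P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.

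Z. Zhao. Generative diffusion posterior sampling for informative likelihoods. arXiv:2506.01083, 2025.

Z. Zhao, Z. Luo, J. Sjölund, and T. B. Schön. Conditional sampling within generative diffusion models. *Phil. Trans. R. Soc. A*, 2025. arXiv:2409.09650.

## A More Background on Related Ideas

**Autonomous Observation Paths.** Corenflos et al. (2025) identified separability of the forward dynamics as the property that Trippe et al. and Dou and Song use to simulate the observation path. For $o_n=h(x_{t_n})$, the underlying idea is Dynkin's (1965) criterion for a function of a Markov process to be Markov; see also Rogers & Pitman (1981). The Bessel process in Remark 5.1 is its standard example. Tehranchi (2013) proves affine rigidity when the image process is itself Brownian. Our rigidity theorems allow randomized observations with arbitrary memory.

**Inverting Gaussian Noise.** The growth condition (1) and the inversion formula come from the theory of the Weierstrass transform (Hirschman & Widder, 1955). Stefanski (1989) uses this inversion for unbiased estimation. Linnik (1968) uses complex analysis to study tests whose level is free of nuisance parameters, a requirement akin to (S). Lou et al. (2024) build approximate reductions between statistical models from signed kernels. Bruna & Han (2024) transport a quadratic log-likelihood to a positive noise level for linear measurements. Our setting requires exactly nonnegative kernels for nonlinear measurements, consistent over infinitely many noise levels.

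## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

**Lemma B.1.** *If $F$ satisfies (1) and $2at<1$, then $P_{-t}F$ is real and bounded, and $P_sP_{-t}F=P_{-(t-s)}F$ for $0\le s\le t$.*

*Proof.* Boundedness and all uses of Fubini's theorem follow from $\mathbb Ee^{at\|Z\|^2}<\infty$. The function is real because $F(\bar z)=\overline{F(z)}$. With independent standard Gaussians $Z,Z',Z''$,
$$P_sP_{-t}F(x)=\mathbb EF\big(x+i\sqrt{t-s}\,Z+\sqrt s\,(Z'+iZ'')\big).$$
The law of $Z'+iZ''$ is invariant under multiplication by $e^{i\theta}$. Averaging over $\theta$ and applying the mean value property removes this term. □

**Finiteness.** We have $\Phi_{F,w}(0)=1$ and $\nabla_u\Phi_{F,w}(0)=0$. Since $\inf F>0$, Cauchy's estimates bound the second derivatives on $\|u\|\le1$ uniformly in $w$. Hence $|\Phi_{F,w}(u)-1|\le C_1\|u\|^2$ there. For $\|u\|\ge1$, Eq. (1) gives $|\Phi_{F,w}(u)-1|\le1+C_2e^{a\|u\|^2}$. So (3) holds for large $\kappa$.

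**Subadditivity.** Use $\Phi_{FG,w}=\Phi_{F,w}\Phi_{G,w}$ and the inequality
$$1+|\alpha\beta-1|\le(1+|\alpha-1|)(1+|\beta-1|).$$

**Positivity.** Write $\kappa=\kappa(F)$. By (3), $|F(w+iu)|\le F(w)e^{\kappa\|u\|^2}$. Since $2\kappa t<1$, the function $P_{-t}F$ is defined. Fix $x$ and let
$$\Psi(z)=F(z)\,e^{(z-x)\cdot(z-x)/2t}.$$
This entire function has Gaussian decay in $\operatorname{Im}z$, locally uniformly in $\operatorname{Re}z$. By Cauchy's theorem in each coordinate, $(2\pi t)^{-D/2}\int\Psi(w+iu)\,du$ does not depend on $w\in\mathbb R^D$. At $w=x$ it equals $P_{-t}F(x)$.

Now let $w$ minimize $\log F(w)+\|w-x\|^2/2t$. A minimizer exists because $\inf F>0$, and it satisfies $(w-x)/t=-\nabla\log F(w)$. Substitution gives
$$P_{-t}F(x)=F(w)\,e^{\|w-x\|^2/2t}\;\mathbb E\,\Phi_{F,w}(\sqrt tZ).\tag{8}$$
By (3) and Bernoulli's inequality,
$$|\mathbb E\Phi_{F,w}(\sqrt tZ)-1|\le(1-2\kappa t)^{-D/2}-1\le(3/4)^{-1/2}-1<\tfrac15 .$$
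This proves (4). □

For Remark 4.1, expanding (3) at $u=0$ gives $\|\nabla^2\log F\|\le2\kappa\le1/(4t)$. The Hessian of the objective thus lies between $\frac3{4t}I$ and $\frac5{4t}I$. Also, $\mathbb E|\Phi_{F,w}(\sqrt tZ)|^2\le(1-4\kappa t)^{-D/2}\le\sqrt2$.

### B.2 Proof of Proposition 4.2

Let $b'$ have length $n-1$. On $\mathbb R^D$ we have
$$L_{b'+}+L_{b'-}=L_{b'},\qquad L_{b'\pm}\ge\tfrac14L_{b'}.$$
The first identity shows that the two values of (6) sum to one. The second, together with (4), shows that each is at least $\frac14\cdot\frac45\big/\frac65=\frac16$.

We claim that in the observation model, for every $b$ of length $n$,
$$\Pr\big(o_{1:n}=b\mid (x_s)_{s\le t_n}\big)=P_{-t_n}L_b(x_{t_n}).\tag{9}$$
For $n=1$ this is (6). Assume it for $b'=b_{1:n-1}$. The Markov property and Lemma B.1 give
$$\Pr\big(o_{1:n-1}=b'\mid (x_s)_{s\le t_n}\big)=P_{t_{n-1}-t_n}P_{-t_{n-1}}L_{b'}(x_{t_n})=P_{-t_n}L_{b'}(x_{t_n}).$$
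Multiplying by (6) proves (9).

Taking the expectation given $x_0=x$ yields $\mathbb P_x(o_{1:n}=b)=P_{t_n}P_{-t_n}L_b(x)=L_b(x)$, which is (S). By the strong law of large numbers, the average of the signs with $j_n=j$ tends to $\varphi_j(y)$. Applying $\psi$ to these limits gives (R). □

### B.3 Proof of Theorem 4.1

**Lemma B.2.** *Suppose (S) holds. Let $\chi$ be a bounded Borel function of $o_{1:n}$, and put $\varphi(y)=\int\chi\,dQ(y,\cdot)$. Then $K\varphi(x)=\int\chi\,d\mathbb P_x$ belongs to $\mathcal E$.*

*If (R) also holds, then for every prior and every bounded Borel $\phi$, some uniformly bounded sequence of such functions $\varphi$ converges to $\phi$ in $L^1$ of the law of $y$.*

*Proof.* The observations $o_{1:n}$ use the path only on $[t_n,\infty)$. By the Markov property, $\int\chi\,d\mathbb P_x=P_{t_n}f(x)$, where $f(x')=\mathbb E[\chi\mid x_{t_n}=x']$ is bounded and does not depend on $x$. This proves the first assertion.

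For the second, take $\chi_n=\mathbb E[\phi(y)\mid o_{1:n}]$. By (R) and martingale convergence, $\chi_n\to\phi(y)$ in $L^1$. Conditioning on $y$ preserves this convergence. □

**Necessity.** Let the $F_j$ be the functions $x\mapsto\mathbb P_x(C_j)$, where $(C_j)$ is a countable generating algebra of cylinder sets. They lie in $\mathcal E$ by Lemma B.2 and are constant on the fibres of $h$ by (S). If they all agree at $x$ and $x'$, then $\mathbb P_x=\mathbb P_{x'}$, and (R) gives $h(x)=h(x')$.

**Sufficiency.** Scale the $F_j$ so that $|F_j|\le\frac12$ on $\mathbb R^D$. We use a standard consequence of Lusin's separation theorem (Kechris, 1995): for Borel maps between standard Borel spaces, if $U$ is constant on the fibres of $V$, then $U$ is a Borel function of $V$. Applying it in both directions to (2) gives $F_j=\varphi_j\circ h$ and $h=\psi((F_j)_j)$, where we may truncate $\varphi_j$ to $[-\frac12,\frac12]$. Since $\mathcal E$ is an algebra, Assumption 4.1 holds. Proposition 4.2 gives the representation and part 1.

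**Rate.** If there are $J$ functions, cycle through them, and choose $\kappa_*>0$ bounding every $\kappa(1\pm F_j)$. Here $L_b=\prod_k\frac12(1+b_kF_{j_k})$. Since $\kappa$ is subadditive and unchanged by positive constant factors, $\kappa(L_b)\le n\kappa_*$. We may therefore take $t_n=1/(8D\kappa_*n)$. For $n\ge J$, the average of the signs attached to $F_j$ is unbiased for $F_j(x_0)$, with variance at most $1/\lfloor n/J\rfloor=O(t_n)$.

For the lower bound, choose $x$ and a unit vector $v$ with $v\cdot\nabla F_j(x)\ne0$, and put $x'=x+\sqrt{t_n}\,v$. The laws of $x_{t_n}$ from these two points are within total variation distance $\frac12$. In any observation model, the same then holds for $o_{1:n}$. Since $|F_j(x)-F_j(x')|\ge c\sqrt{t_n}$ for large $n$, Le Cam's two-point bound gives worst-case squared error at least $c't_n$. □

### B.4 Proof of Proposition 4.3

We use the standard particle recursion (Crisan & Doucet, 2002). Fix the signs. Let $e_n$ be the supremum over $|f|\le1$ of the $L^2$ error of the particle average of $f$ after the $n$th resampling, with $e_0=0$. Propagation and resampling each add at most $M^{-1/2}$. Reweighting multiplies the error by at most $2\sup g_n/\inf g_n\le10$. Hence $e_n\le10e_{n-1}+11M^{-1/2}$, and $e_N\le2\cdot10^NM^{-1/2}$.

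Given $x_{t_N}$, the signal $x_0$ is independent of $o_{1:N}$ in the observation model. So the output law tends to $\pi_N(\cdot\mid o_{1:N})$ as $M\to\infty$, uniformly in the signs. Apply Proposition 3.1 to a countable convergence-determining family of bounded continuous functions, and integrate over $Q(y,\cdot)$. □

## C Proofs for Section 5

### C.1 Lemmas in One Variable

In this subsection $D=1$. We use the Phragmén–Lindelöf principle in the following form. An entire function that is $O(e^{C|z|^\lambda})$ is bounded, on any sector of opening less than $\pi/\lambda$, by its supremum on the sides.

**Lemma C.1.** *If $f\in\mathcal E$ is bounded on a line $e^{i\theta}\mathbb R$ with $\pi/4<\theta<3\pi/4$, then $f$ is constant.*

*Proof.* By conjugation, $f$ is also bounded on $e^{-i\theta}\mathbb R$, so we may assume $\theta\le\pi/2$. If $\theta<\pi/2$, these two lines and $\mathbb R$ divide the plane into sectors of opening less than $\pi/2$. Then $f$ is bounded, hence constant.

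Let $\theta=\pi/2$, and take $a>0$ in (1). For $\varepsilon>0$, the function $f_\varepsilon(z)=f(z)e^{i\varepsilon z^2}$ satisfies
$$|f_\varepsilon(x+iu)|\le Ce^{au^2-2\varepsilon xu}\le C\qquad\text{when }0\le au\le2\varepsilon x.$$
The rest of the first quadrant has opening less than $\pi/2$, and $|f_\varepsilon|=|f|$ on $i\mathbb R$. Thus $|f_\varepsilon|\le\max(C,\sup_{i\mathbb R}|f|)$ on the whole quadrant. Let $\varepsilon\to0$. Conjugation and the substitution $z\mapsto-z$ handle the other quadrants. □

Let $p$ be a real polynomial of degree $k\ge1$. Near infinity, $p=\alpha\,\xi^k$ with $\xi(s)=s+O(1)$ conformal. For large $|s|$, the solutions of $p(s')=p(s)$ are therefore
$$\tau_\omega(s)=\xi^{-1}(\omega\,\xi(s))=\omega s+O(1),\qquad\omega^k=1.$$

**Lemma C.2.** *If $f\in\mathcal E$ is nonconstant and $f\circ\tau_\omega=f$ near infinity, then $\omega=\pm1$.*

*Proof.* Otherwise $\omega$ has order at least three, so some power $\omega'$ has argument in $(\pi/4,3\pi/4)$. Iteration gives $f\circ\tau_{1/\omega'}=f$ near infinity. For real $r$ of large modulus, it follows that $f(\omega'r)=f(r+O(1))$, which is bounded by (1). This contradicts Lemma C.1. □

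**Lemma C.3.** *Suppose $G$ is entire and $f=G\circ p\in\mathcal E$ is nonconstant. Then $k\le2$. If $G$ is bounded on $\mathbb R$, then $k=1$.*

*Proof.* Lemma C.2 applies to every $k$th root of unity, so $k\le2$. If $k=2$, a real translation makes $p$ even, so that $p(i\mathbb R)\subset\mathbb R$. If $G$ were bounded on $\mathbb R$, Lemma C.1 would make $f$ constant. □

**Lemma C.4.** *Suppose a nonconstant $f\in\mathcal E$ is constant on the real fibres of $p$. Then $p$ has at most one real local extremum, and is symmetric about it if it has one.*

*Proof.* Let $s_0$ be a local extremum. There is a real-analytic map $\tau$ from an interval just left of $s_0$ to an interval just right of it, with $p\circ\tau=p$ and $\tau(s)\to s_0$ as $s\uparrow s_0$. By hypothesis, $f\circ\tau=f$.

Both identities persist under analytic continuation of the algebraic function $\tau$. By Lemma C.2, each of its branches near infinity is $\tau_1$ or $\tau_{-1}$. The first is the identity, which cannot be a continuation of $\tau$. Hence $\tau$ is single-valued and holomorphic off a finite set. It is locally bounded because $p\circ\tau=p$, so it is entire. Since $\tau(s)=-s+O(1)$, we get $\tau(s)=2s_0-s$.

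Thus $p$ is symmetric about each of its local extrema. Two such symmetries would make $p$ periodic. □

### C.2 Proof of Theorem 5.1

The listed measurements are filterable by Corollary 5.1. Conversely, suppose $h$ is not opaque. Lemma B.2 provides a nonconstant $F\in\mathcal E$ that is constant on the fibres of $h$.

**Decomposing $h$.** By the Bertini–Krull theorem (Schinzel, 2000, Chapter 3), there are complex polynomials $\rho$ and $q$ such that $h=\rho\circ q$ and $q-c$ is irreducible for all but finitely many $c\in\mathbb C$. Normalize $q$ so that $q(0)=0$ and one of its coefficients is $1$.

We check that $q$ is real. Conjugating coefficients gives $h=\bar\rho\circ\bar q$. On an irreducible fibre $\{q=c\}$, the polynomial $\bar q$ takes finitely many values, so it equals a constant $c'$. Then $q-c$ divides $\bar q-c'$. The degrees are equal, so $\bar q=\alpha q+\beta$, and the normalization forces $\bar q=q$. It follows that $\rho$ is real too.

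**Factoring $F$.** Since $F$ is constant on the real fibres of $q$, we have $dF\wedge dq=0$ on $\mathbb R^D$, and hence on $\mathbb C^D$. When $q-c$ is irreducible, the part of $\{q=c\}$ where $dq\ne0$ is connected and dense. So $F$ is constant on that complex fibre.

Choose a real line $\ell$ such that $p=q\circ\ell$ has degree $k=\deg q$. Counting roots with multiplicity, put
$$G(c)=\frac1k\sum_{p(s)=c}F(\ell(s)).$$
This function is continuous, and holomorphic off the critical values of $p$, so it is entire. We have $F=G\circ q$ off finitely many fibres, and hence everywhere. In particular, $G$ is nonconstant. Lemma C.3 gives $k\le2$.

**The case $k=2$.** By Lemma C.3, $G$ is unbounded on $\mathbb R$. As $F$ is bounded, the interval $q(\mathbb R^D)$ is not all of $\mathbb R$, so $q$ is bounded on one side. Complete the square and absorb the sign and constant into $\rho$ and $G$. We may then assume $q=\|Ax+b\|^2$ with minimum $0$.

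On a suitably parametrized line through a minimizer, $q=s^2$. The polynomial $\rho(s^2)$ has a local extremum at $0$. By Lemma C.4 with $f(s)=G(s^2)$, it has no other. Therefore $\rho$ is injective on $[0,\infty)$.

**The case $k=1$.** Apply Lemma C.4 to $\rho$ and $G$. Either $\rho$ is injective, or $\rho(s)=\tilde\rho((s-s_0)^2)$ with $\tilde\rho$ a polynomial that is injective on $[0,\infty)$. Both cases have the stated form. □

### C.3 Proof of Theorem 5.2

Affine measurements are covered by the sequence in Section 3. Conversely, suppose the measurement is filterable.

Let $\mathcal G$ be the set of functions $G=P_{\sigma^2}\varphi$ of one variable, with $\varphi$ bounded, for which $G\circ h\in\mathcal E$. By Lemma B.2 with a point-mass prior and bounded convergence, every $P_{\sigma^2}\phi$ with $\phi$ bounded is a pointwise limit on $\mathbb C$ of members of $\mathcal G$. Taking sines and cosines of all frequencies shows that $\mathcal G$ separates the points of $\mathbb C$.

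It suffices to show that $h$ is affine on every line, so restrict $h$ to one. Let $F_G$ be the entire extension of $G\circ h$, and define
$$V=\{(z,w)\in\mathbb C^2: G(w)=F_G(z)\text{ for all }G\in\mathcal G\}.$$
This is an analytic set containing the graph of $h$ over $\mathbb R$. Its projection to $z$ is injective, because $\mathcal G$ separates points. Since $V$ is uncountable and is not $\mathbb C^2$, it has an irreducible component $V_0$ of dimension one.

The normalization of $V_0$ is a connected Riemann surface that maps onto $V_0$, injectively off a discrete set (Chirka, 1989). On this surface, $z$ is holomorphic and injective off a discrete set. The open mapping theorem makes it injective everywhere. Thus $V_0$ is the graph of a holomorphic function $H$ on a domain $U\subset\mathbb C$.

Suppose $z_0$ is a finite boundary point of $U$. Since $V_0$ is closed, $|H|\to\infty$ at every such point. Near $z_0$, extend $1/H$ by zero outside $U$. This extension is continuous, and holomorphic wherever it is nonzero, so it is holomorphic by Radó's theorem (Rudin, 1987, Chapter 12). Hence $z_0$ is a pole of $H$. For nonconstant $G\in\mathcal G$, the function $F_G=G\circ H$ is then unbounded near $z_0$, which is impossible. Therefore $U=\mathbb C$, and injectivity of the projection gives $H=h$ on $\mathbb R$.

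Fix a nonconstant $G\in\mathcal G$. It is bounded on $\mathbb R$, so Phragmén–Lindelöf in the two half-planes shows that its order is at least one. Pólya's theorem (1926) states that if $G,H$ are entire and $G\circ H$ has finite order, then either $H$ is a polynomial or $G$ has order zero. Since $F_G$ has order at most two, $H$ is a polynomial. By Lemma C.3, its degree is at most one. □

### C.4 Proof of Proposition 5.1

By Lemma B.2, opacity follows if every $F=K\varphi\in\mathcal E$ with $\varphi$ bounded is constant.

(a) A real-analytic function that is constant on a set of positive measure is constant.

(b) For $\lambda>0$, we have $F(x,k)=F(\lambda x,k/\lambda)$ and $F(0,k/\lambda)=F(0,0)$. Since $F$ is Lipschitz, $|F(x,k)-F(0,0)|\le C\lambda\|x\|$. Let $\lambda\to0$.

(c) Let $k\ge2$ be the degree. Here $F=G\circ h$, where $G=P_{\sigma^2}\varphi$ is entire and bounded on $\mathbb R^m$. For real $v$, the function $f(s)=F(sv)=G(s^kh(v))$ is bounded on every line $e^{i\pi j/k}\mathbb R$. One of these lines has angle in $(\pi/4,3\pi/4)$. Lemma C.1 gives $F(v)=F(0)$.

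For the last assertion, use the functions
$$\tfrac12e^{-y_1^2}\cos(\xi\cdot y),\qquad\tfrac12e^{-y_1^2}\sin(\xi\cdot y),\qquad\xi\in\mathbb Q^2.$$
They separate points, which gives Assumption 4.1(1). Their nonempty products are linear combinations of functions $e^{-ry_1^2+i\xi\cdot y}$ with $r\ge1$. Gaussian integration sends such a function to a constant multiple of
$$\exp\Big(\frac{-rx^2+i\xi_1x}{1+2r\sigma^2}+i\xi_2x^2\Big).$$
With $\alpha=r/(1+2r\sigma^2)>0$, its modulus at $x+iu$ is at most
$$\exp\big(-\alpha x^2+\alpha u^2+|\xi_1u|+2|\xi_2xu|\big)\le Ce^{au^2}.$$
So Assumption 4.1(2) holds, and Proposition 4.2 applies. □
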